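# ON THE LIMITS OF PARAMETER-FREE REFORMULATIONS OF THE GENERALIZED NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Friedlander, and Santos reformulated the generalized nonlinear complementarity problem on a polyhedral cone as the box-constrained minimization of a quartic merit function that needs neither projections nor a penalty parameter. Its stationary points are solutions when a certain Jacobian $H$ is positive definite. We determine how far this hypothesis can be weakened for pointed polyhedral cones with nonempty interior in dimension at least three. Consider merit functions that are continuous in the constraint matrix and whose small values force a small Karush–Kuhn–Tucker residual. For these, the weakest open condition valid for all inequality descriptions of the cone is that $\det H>0$ and that $H$ be positive definite on every supporting hyperplane. We pass this barrier with a projection-free quartic that has $3q$ bounds for $q$ inequalities and one data-dependent weight. For it, Robinson's coherent orientation suffices, and no reformulation with a continuous, attained value function admits a weaker open condition. The weight has the order of a squared Hoffman constant, and a four-dimensional family shows that this order is needed in the worst case.

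**Key words.** box-constrained optimization, complementarity, coherent orientation, lower bounds

**AMS subject classifications.** 90C33, 90C30, 90C31

## 1. Introduction.

Given $C^1$ maps $F,G:\mathbb R^n\to\mathbb R^n$ and a closed convex cone $\mathcal K$, the generalized nonlinear complementarity problem (GNCP) asks for a point $x$ with

$$(F(x),G(x))\in\mathcal C\equiv\{(u,v)\mid u\in\mathcal K,\ v\in\mathcal K^\circ,\ \langle u,v\rangle=0\},\tag{1}$$

where $\mathcal K^\circ=\{v\mid\langle u,v\rangle\ge0\ \forall u\in\mathcal K\}$. Our cones are polyhedral: $\mathcal K=\{u\mid Au\ge0,\ Bu=0\}$, with $A\in\mathbb R^{q\times n}$ and $B\in\mathbb R^{s\times n}$. Put

$$R=\begin{pmatrix}A\\B\end{pmatrix},\qquad Z=\mathbb R^q_+\times\{0\},\qquad\Lambda=\mathbb R^q_+\times\mathbb R^s.$$

Then $\mathcal K=\{u\mid Ru\in Z\}$ and $\mathcal K^\circ=R^T\Lambda$.

Andreani, Friedlander, and Santos [1] minimize $\Phi(F(x),G(x),z,\lambda)$ over $\mathbb R^n\times Z\times\Lambda$, where

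$$\Phi(u,v,z,\lambda)=\|Ru-z\|^2+\|v-R^T\lambda\|^2+\rho\langle z,\lambda\rangle^2\tag{2}$$

and $\rho>0$ is arbitrary. They prove that a stationary point solves (1) if $H=G'(x)[F'(x)]^{-1}$ is positive definite on the null space of $B$. For the orthant with $A=I$, they need only a row-sufficient S-matrix. We ask how much of this gap between the orthant and other cones can be closed, by (2) or by any other merit function.

Two sets of matrices give the answer:

- $\mathcal H_1$ consists of the matrices that have positive determinant and are positive definite on every supporting hyperplane of $\mathcal K$.
- $\mathcal H_2$ consists of the matrices that are coherently oriented on $\mathcal K$ in the sense of Robinson [11] (Definition 1).

The first condition is close to positive definiteness, since it allows the symmetric part at most one nonpositive eigenvalue. The second characterizes unique solvability of all the affine problems with matrix $H$. On the orthant it defines the P-matrices.

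Let $\mathcal K$ be pointed with nonempty interior, and let $n\ge3$. Our main lower bound concerns *parameter-free* merit functions. These depend continuously on $A$, and their small values force a small Karush–Kuhn–Tucker (KKT) residual (Definition 4). They may be nonsmooth and may have any number of auxiliary variables. We prove that $\mathcal H_1$ is the largest open set of Jacobians that such a function can handle for all inequality descriptions of $\mathcal K$, and that (2) handles $\mathcal H_1$. In this sense (2) is optimal in its class.

The quantifier over descriptions matters, because more can hold for one particular matrix, such as $A=I$. Our general construction uses two redundant rows and some short rows. A separate family shows that the failure also occurs with irredundant, well-scaled rows.

One data-dependent weight changes the picture. For every polyhedral cone we construct a projection-free quartic, with $3q$ bounds, whose stationary points are solutions whenever $H\in\mathcal H_2$. It also has the guarantees that [1, Theorems 2–5] give for (2). On pointed cones, no reformulation in the sense of Definition 3 handles a larger open set.

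Earlier papers give sufficient conditions for particular merit functions. In [7] a $P_0$ condition is obtained for the orthant. General cones are treated in [13], under positive definiteness and with projections. In [4] the Fischer–Burmeister function is applied to the KKT system of a variational inequality, and in [14] an unconstrained reformulation of the polyhedral GNCP is studied. Nonmonotone problems are treated in [8, 9] with D-gap functions, which again require projections. We know of no earlier lower bound for the class of all parameter-free functions.

Two known ideas enter our construction. Squared optimality residuals are added to an augmented Lagrangian, as proposed by Di Pillo and Grippo [3], and Hoffman's bound [5] takes the place of their regularity assumption. Stationary points are then analyzed through the transposed problem, as in the theory of row-sufficient matrices of Cottle, Pang, and Venkateswaran [2].

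Section 2 contains the new reformulation and the positive results. In section 3 we derive the lower bounds by perturbing first the constant term and then the constraint matrix. Section 4 gives explicit examples, and section 5 gives conclusions.

**Notation.** Norms are Euclidean, and $\min(a,b)$ is taken componentwise. Positive definite matrices need not be symmetric. On a product of closed convex cones, a point is *stationary* if each partial gradient lies in the corresponding dual cone and is orthogonal to its variable. The cones $Z$ and $\Lambda$ are dual to each other. We write $\mathrm P(H,c)$ for problem (1) with $F(x)=x$ and $G(x)=Hx+c$.

## 2. Equivalence results.

We start from

$$\varphi(u,v,p,y)=\|u-p\|^2+\|v-y\|^2+\langle p,y\rangle^2,\qquad p\in\mathcal K,\quad y\in\mathcal K^\circ.$$

The substitution $y=R^T\lambda$ turns the second constraint into simple bounds. Doing the same for $p$ would require the generators of $\mathcal K$, which may be exponentially many. Instead we define, with $y=R^T\lambda$ and $w=(p,t,z,\lambda,\nu)$,

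$$\begin{aligned}\Gamma(u,v,w)={}&\varphi(u,v,p,y)+2\langle\nu,2z-Rp\rangle+\omega(1+\|y\|^2)\|Rp-z\|^2\\&+\|p-u+ty-R^T\nu\|^2+(\langle p,y\rangle-t)^2.\end{aligned}$$

This is a polynomial of degree four. The associated problem is

$$\min\ \Gamma(F(x),G(x),w)\quad\text{subject to}\quad w\in W\equiv\mathbb R^n\times\mathbb R\times Z\times\Lambda\times\Lambda.\tag{3}$$

Let $\chi=\chi(R)$ be the least nonnegative constant such that $\|\sigma\|\le\chi\|R^T\sigma\|$ whenever $\sigma$ is supported on linearly independent rows of $R$. This is a standard condition measure of Hoffman type; see [10]. In this section we assume that

$$\omega>2\chi^2.\tag{4}$$

Only an upper bound for $\chi$ is needed. For a nonzero integer matrix, $\chi\le\|R\|^{n-1}$, because nonzero Gram determinants are at least one. For a totally unimodular matrix, Cramer's rule gives $\chi\le n$.

We abbreviate

$$\theta=\langle p,y\rangle,\quad r=Rp-z,\quad d=p-u+ty-R^T\nu,\quad e=\theta-t,\quad\kappa=\omega(1+\|y\|^2).$$

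The first lemma is a case of Hoffman's bound [5]. We prove it to fix the constant.

**LEMMA 1.** *For $p\in\mathbb R^n$ and $z\in Z$ there is $\hat p\in\mathcal K$ such that $z-R\hat p\in Z$ and $\|p-\hat p\|\le\chi\|Rp-z\|$.*

*Proof.* Let $\hat p$ be the projection of $p$ onto $\{h\mid Rh\in Z,\ z-Rh\in Z\}$, a polyhedron that contains $0$. By the optimality conditions and Carathéodory's theorem, $p-\hat p=R^T\sigma$, where $\sigma$ is supported on independent rows and $\sigma_i>0$ only if $(R\hat p)_i=z_i$. Hence $\langle\sigma,z-R\hat p\rangle\le0$, and

$$\|p-\hat p\|^2=\langle\sigma,Rp-R\hat p\rangle\le\langle\sigma,Rp-z\rangle\le\chi\|p-\hat p\|\,\|Rp-z\|.\qquad∎$$

**THEOREM 2.** *Under (4), for all $u,v\in\mathbb R^n$,*

$$\min_{w\in W}\Gamma(u,v,w)=\min_{p\in\mathcal K,\ y\in\mathcal K^\circ}\varphi(u,v,p,y).\tag{5}$$

*Both minima are attained. Their common value is continuous and nonnegative, and it vanishes exactly on $\mathcal C$. Thus $x$ solves the GNCP if and only if it is part of a global minimizer of (3) with value zero.*

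*Proof.* Fix $w\in W$, take $\hat p$ from Lemma 1, and put $\Delta=\hat p-p$. The quadratic $L(h)=\varphi(u,v,h,y)-2\langle\nu,Rh\rangle$ has gradient $2(d+ey)$ at $p$. Therefore

$$\begin{aligned}L(\hat p)&=L(p)+2\langle d,\Delta\rangle+2e\langle y,\Delta\rangle+\|\Delta\|^2+\langle y,\Delta\rangle^2\\&\le L(p)+\|d\|^2+e^2+2\chi^2(1+\|y\|^2)\|r\|^2.\end{aligned}$$

By (4),

$$\Gamma(u,v,w)\ge L(\hat p)+4\langle\nu,z\rangle=\varphi(u,v,\hat p,y)+2\langle\nu,z-R\hat p\rangle+2\langle\nu,z\rangle\ge\varphi(u,v,\hat p,y).$$

The function $\varphi$ is coercive in $(p,y)$, locally uniformly in $(u,v)$. So the right side of (5) is attained and continuous, and it vanishes exactly on $\mathcal C$. At a minimizer $(p,y)$, optimality in $p$ gives $\nu\in\Lambda$ with $p-u+\theta y=R^T\nu$ and $\langle\nu,Rp\rangle=0$. With $z=Rp$, $t=\theta$, and $\lambda\in\Lambda$ such that $y=R^T\lambda$, we get $\Gamma=\varphi$. ∎

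The next lemma shows that the constraint $p\in\mathcal K$ holds exactly at every stationary point.

**LEMMA 3.** *Let (4) hold, let $(x,w)$ be stationary for (3), and put $u=F(x)$, $v=G(x)$. Then there are $p',y'$ such that $(p,y')\in\mathcal C$, $(p',y)\in\mathcal C$, and*

$$u-p=\theta y-y',\qquad v-y=\theta p-p',\qquad F'(x)^T(u-p)+G'(x)^T(v-y)=0.\tag{6}$$

*Proof.* Stationarity in $t$ gives $e=\langle d,y\rangle$, and stationarity in $p$ gives $2(d+ey)+\kappa R^Tr=0$. Hence

$$2(I+yy^T)d=-\kappa R^Tr,\qquad\text{and so}\qquad\langle R^Tr,d\rangle\le-\frac\omega2\|R^Tr\|^2.\tag{7}$$

Stationarity in $z$ and in $\nu$ gives

$$\gamma\equiv2\nu-\kappa r\in\Lambda,\quad\langle\gamma,z\rangle=0,\qquad\mu\equiv z-r-Rd\in Z,\quad\langle\mu,\nu\rangle=0.$$

Consequently,

$$\kappa\langle r,r+Rd\rangle=\langle2\nu-\gamma,z-\mu\rangle=2\langle\nu,z\rangle+\langle\gamma,\mu\rangle\ge2\langle\nu,z\rangle.\tag{8}$$

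With $\hat p$ from Lemma 1,

$$\kappa\langle r,z-R\hat p\rangle=2\langle\nu,z-R\hat p\rangle+\langle\gamma,R\hat p\rangle\ge0.$$

It follows that $\|r\|^2\le\langle R^Tr,p-\hat p\rangle\le\chi\|R^Tr\|\,\|r\|$, that is,

$$\|r\|\le\chi\|R^Tr\|.\tag{9}$$

By (7)–(9),

$$0\le2\langle\nu,z\rangle\le\kappa(\chi^2-\omega/2)\|R^Tr\|^2.$$

So (4) forces $R^Tr=0$ and $\langle\nu,z\rangle=0$. Then $r=0$ by (9), $d=0$ by (7), and $e=0$.

Put $y'=R^T\nu$. Since $Rp=z$, we have $(p,y')\in\mathcal C$, and $d=e=0$ gives the first identity in (6). Define $p'$ by the second identity. The last three terms of $\Gamma$ have zero gradient at our point, so $\nabla_\lambda\Gamma=2Rp'$. Stationarity in $\lambda$ now says that $(p',y)\in\mathcal C$, and stationarity in $x$ is the third identity. ∎

**DEFINITION 1.** *The* minor *of $H$ on a face of $\mathcal K$ is $\det(E^THE)$, where the columns of $E$ form an orthonormal basis of the span of the face. The minor on $\{0\}$, if this is a face, is $1$. The matrix $H$ is* coherently oriented *on $\mathcal K$ if its minors on all faces, including $\mathcal K$, have the same nonzero sign.*

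The sign of a minor can be computed in any basis. We use the following theorem of Robinson [11] (see also [6]): $\mathrm P(H,c)$ has exactly one solution for every $c$ if and only if $H$ is coherently oriented on $\mathcal K$.

**DEFINITION 2.** *The matrix $H$ is* row-sufficient on $\mathcal K$ *if*

$$(p_1,y_1),(p_2,y_2)\in\mathcal C\quad\text{and}\quad H^T(p_1-p_2)=y_1-y_2\tag{10}$$

*imply $\langle p_1,y_2\rangle=0$. It is an* S-matrix on $\mathcal K$ *if $p\in\mathcal K$ and $-H^Tp\in\mathcal K^\circ$ imply $p=0$.*

**LEMMA 4.** *A coherently oriented matrix is a row-sufficient S-matrix on $\mathcal K$.*

*Proof.* The matrices $H$ and $H^T$ have the same minors. Under (10), both $p_1$ and $p_2$ solve $\mathrm P(H^T,y_1-H^Tp_1)$. Robinson's theorem gives $p_1=p_2$, so $\langle p_1,y_2\rangle=0$. For the second property, apply the same argument to the pairs $(p,0)$ and $(0,-H^Tp)$. ∎

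**THEOREM 5.** *Let (4) hold, let $(x,w)$ be stationary for (3) with $F'(x)$ nonsingular, and put $H=G'(x)[F'(x)]^{-1}$. Then $x$ solves the GNCP in each of the following cases:*

(a) *$H$ is a row-sufficient S-matrix on $\mathcal K$; in particular, $H$ may be any coherently oriented matrix.*

(b) *$F$ and $G$ are affine, $H$ is row-sufficient on $\mathcal K$, and some $\tilde x$ satisfies $F(\tilde x)\in\mathcal K$ and $G(\tilde x)\in\mathcal K^\circ$.*

*Proof.* By Lemma 3, $\theta\ge0$ and the pairs $(\theta p,y')$ and $(p',\theta y)$ satisfy (10). Row sufficiency gives $\theta^3=\langle\theta p,\theta y\rangle=0$. Thus $(p,y)\in\mathcal C$, and (6) becomes

$$F(x)=p-y',\qquad G(x)=y-p',\qquad F'(x)^Ty'+G'(x)^Tp'=0.$$

It remains to prove that $p'=y'=0$. In case (a) this follows from $-H^Tp'=y'\in\mathcal K^\circ$. In case (b) the affine function $\langle y',F(\cdot)\rangle+\langle p',G(\cdot)\rangle$ is constant. It is nonnegative at $\tilde x$ and equals $-\|y'\|^2-\|p'\|^2$ at $x$. ∎

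*Remark.* Theorem 5 covers the hypotheses of [1, Theorems 2–5]. Positive definiteness on the null space of $B$ makes all the minors positive. Under (10),

$$\langle p_1-p_2,H^T(p_1-p_2)\rangle=-\langle p_1,y_2\rangle-\langle p_2,y_1\rangle,$$

so positive semidefiniteness on that space gives row sufficiency on $\mathcal K$. On the orthant this identity holds componentwise, so row sufficiency in the usual sense implies ours. The two notions of S-matrix agree there, by a theorem of the alternative.

We now return to (2), whose hypothesis can be weakened slightly. Call $\mathcal K$ *proper* if it is pointed and has nonempty interior. By separation, the supporting hyperplanes of a proper cone cover exactly the complement of $\operatorname{int}\mathcal K\cup-\operatorname{int}\mathcal K$.

**THEOREM 6.** *Let $\mathcal K=\{u\mid Au\ge0\}$ be proper. If $(x,z,\lambda)$ is stationary for $\Phi(F(x),G(x),z,\lambda)$ on $z,\lambda\ge0$, and $H=G'(x)[F'(x)]^{-1}\in\mathcal H_1$, then $x$ solves the GNCP.*

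*Proof.* Every face other than $\mathcal K$ lies in a supporting hyperplane, so $H$ is coherently oriented. Put $r=AF(x)-z$, $h=G(x)-A^T\lambda$, and $\tau=\rho\langle z,\lambda\rangle$. As in [1], stationarity gives $\gamma,\mu\ge0$ with $\gamma_iz_i=\mu_i\lambda_i=0$ and

$$H^Th+A^Tr=0,\qquad r=\tau\lambda-\gamma,\qquad Ah=\tau z-\mu.$$

Hence, for every $i$,

$$r_i(Ah)_i=\tau^2z_i\lambda_i+\gamma_i\mu_i\ge0.\tag{11}$$

Suppose that $\sigma h\in\operatorname{int}\mathcal K$ with $\sigma=\pm1$. By (11), $\sigma r_i\ge0$ for every nonzero row of $A$. Then $-H^T(\sigma h)=A^T(\sigma r)\in\mathcal K^\circ$, which contradicts Lemma 4.

So $h$ lies in a supporting hyperplane. Since $\langle h,Hh\rangle=-\langle r,Ah\rangle\le0$, we get $h=0$. Summing (11) gives $\tau=0$. Finally, $A^Tr=0$ and $\langle r,z\rangle=0$ give $\|r\|^2=\langle r,AF(x)-z\rangle=0$. Thus $\Phi=0$, and $x$ is a solution. ∎

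## 3. Perturbed problems.

The lower bounds apply to the following class of functions.

**DEFINITION 3.** *A* reformulation *for $\mathcal K$ is a function $\Psi:\mathbb R^{2n}\times W\to\mathbb R_+$, where $W$ is any subset of a Euclidean space, such that the value function*

$$\psi(u,v)=\min_{w\in W}\Psi(u,v,w)$$

*is attained, is continuous, and vanishes exactly on $\mathcal C$. A local minimizer $(x,w)$ of $\Psi(F(x),G(x),w)$ is* spurious *if $x$ does not solve the GNCP.*

By Theorem 2, $\Gamma$ is a reformulation under (4).

We obtain spurious minimizers as follows. Suppose that the ball $\|x-\bar x\|\le\delta$ contains no solution of $\mathrm P(H,c)$ and that

$$\psi(\bar x,H\bar x+c)<\min_{\|x-\bar x\|=\delta}\psi(x,Hx+c).\tag{12}$$

Then $\psi(x,Hx+c)$ attains its minimum over the ball at an interior point. Together with a minimizing $w$, this point is a spurious local minimizer.

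We first perturb the constant term.

**THEOREM 7.** *Suppose that the minors of $H$ on the faces of $\mathcal K$ are nonzero and not all of one sign. Then every reformulation has a spurious local minimizer for some problem $\mathrm P(H,c)$.*

*Proof.* Along some maximal chain of faces the sign changes. So there are faces $\mathcal F_1\subset\mathcal F_2$ of consecutive dimensions whose minors have opposite signs. Let $L_1\subset L_2$ be their spans. Let $a\in L_2$ be the unit vector orthogonal to $L_1$ and nonnegative on $\mathcal F_2$. Let $\widehat H:L_2\to L_2$ be $H$ followed by the orthogonal projection onto $L_2$. By Cramer's rule, $\langle a,\widehat H^{-1}a\rangle$ is the quotient of the two minors, so it is negative.

Take $\bar x$ in the relative interior of $\mathcal F_1$, and $\bar v\in\mathcal K^\circ$ with $\mathcal K\cap\bar v^\perp=\mathcal F_2$. Let $(x,v)\in\mathcal C$ be close to $(\bar x,\bar v)$. In a fixed finite set of generators of $\mathcal K$, those outside $\mathcal F_2$ have positive inner product with $v$, so $x\in\mathcal F_2$. The faces that miss $\bar x$ are at positive distance from it, so the face $\mathcal K\cap v^\perp$ contains $\bar x$, and hence $\mathcal F_1$. The projection of $v$ onto $L_2$ is therefore $\beta a$ with $\beta\ge0$.

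Put $c_t=\bar v-H\bar x-ta$ for small $t\ge0$. If $\bar x+\xi$ solves $\mathrm P(H,c_t)$ and $\xi$ is small, then $\xi\in L_2$, $\widehat H\xi=(t+\beta)a$, and

$$0\le\langle a,\xi\rangle=(t+\beta)\langle a,\widehat H^{-1}a\rangle.$$

This forces $t=\beta=0$ and $\xi=0$. Thus a fixed small ball about $\bar x$ contains only the solution $\bar x$ when $t=0$, and no solution when $t>0$ is small. Inequality (12) holds for $t=0$, and by continuity it holds for small $t>0$. ∎

The affine problem in Theorem 7 need not be solvable. Changing $G$ outside the ball, so that it vanishes at some point of $\mathcal K$, gives a solvable nonlinear problem with the same spurious minimizer.

We now perturb the constraint matrix. From here on $s=0$ and $\mathcal K_A=\{u\mid Au\ge0\}$. The KKT residual is

$$\operatorname{res}_A(u,v)=\inf_{\lambda\ge0}\big(\|\min(Au,\lambda)\|+\|v-A^T\lambda\|\big).$$

**DEFINITION 4.** *A* parameter-free scheme *assigns to each matrix $A$ with $n$ columns a function $\Psi_A:\mathbb R^{2n}\times W\to\mathbb R_+$, with $W$ depending only on the size of $A$, so that the following hold.*

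(i) *If $(u,v)$ is a complementary pair for $\mathcal K_A$, then $\Psi_A(u,v,w)=0$ for some $w$. If $Ah>0$ for some $h$, then $\Psi_A$ is a reformulation for $\mathcal K_A$.*

(ii) *For fixed $(u,v,w)$, the value $\Psi_A(u,v,w)$ is continuous in $A$.*

(iii) *If $(A_k,u_k,v_k)$ is a bounded sequence of fixed size and $\Psi_{A_k}(u_k,v_k,w_k)\to0$, then $\operatorname{res}_{A_k}(u_k,v_k)\to0$.*

Fixed weights are allowed, and so are weights that are continuous functions of $A$. Condition (iii) is what justifies stopping an algorithm when the merit value is small. It does not assume bounded multipliers.

Function (2) is such a scheme. If $Ah>0$, then $\|A^T\lambda\|$ dominates a positive multiple of $\|\lambda\|$ on $\lambda\ge0$. This makes $\Phi$ coercive in $(z,\lambda)$, locally uniformly in $(u,v)$, and gives (i). Condition (iii) follows from $\|\min(z,\lambda)\|^2\le\langle z,\lambda\rangle$. Other examples are

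$$\|v-A^T\lambda\|^2+\sum_i\phi((Au)_i,\lambda_i)^2,$$

with $\lambda$ free or nonnegative, where $\phi$ is the minimum function or the Fischer–Burmeister function. The absolute values of these two functions are within constant factors of each other [12]. Projections onto $\mathcal K_A$ are discontinuous in $A$, so merit functions built from them generally fail (ii).

**LEMMA 8.** *Let $A_\varepsilon\to A_0$ as $\varepsilon\downarrow0$, and let $A_\varepsilon h>0$ be solvable for each $\varepsilon>0$. Suppose that $\bar x$ solves $\mathrm P(H,c)$ on $\mathcal K_{A_0}$, that the ball $\|x-\bar x\|\le\delta$ misses $\mathcal K_{A_\varepsilon}$ for $\varepsilon>0$, and that*

$$\liminf_{\varepsilon\downarrow0}\ \inf_{\|x-\bar x\|=\delta}\operatorname{res}_{A_\varepsilon}(x,Hx+c)>0.\tag{13}$$

*Then, for every parameter-free scheme and all sufficiently small $\varepsilon>0$, $\Psi_{A_\varepsilon}$ has a spurious local minimizer for $\mathrm P(H,c)$.*

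*Proof.* By (i) at $A_0$ and by (ii), the left side of (12) tends to zero. By (iii) and (13), the right side stays bounded away from zero. ∎

The following theorem is the main lower bound. The problem that it produces has exactly one solution, and its data do not depend on the scheme.

**THEOREM 9.** *Let $\mathcal K\subset\mathbb R^n$, $n\ge3$, be a proper polyhedral cone with $m$ facets. Let $H$ be coherently oriented on $\mathcal K$ but not positive semidefinite on some supporting hyperplane. Then there are $c\in\mathbb R^n$ and matrices $A_\varepsilon$, $\varepsilon>0$, with $m+2$ nonzero rows and $\mathcal K_{A_\varepsilon}=\mathcal K$, that have the following property. For every parameter-free scheme and all sufficiently small $\varepsilon$, $\Psi_{A_\varepsilon}$ has a spurious local minimizer for $\mathrm P(H,c)$.*

*Proof.* Let $a_1,\dots,a_m$ be the inward facet normals. Since $\mathcal K$ is proper, all the minors of $H$ are positive and $H$ is nonsingular. Put

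$$Q(h)=\langle h,Hh\rangle,\qquad Q^*(b)=\langle b,H^{-1}b\rangle.$$

Then $Q$ is positive on the extreme rays of $\mathcal K$, and $Q^*(H^Th)=Q(h)$.

*Step 1: a generic zero of $Q$ outside $\pm\mathcal K$.* The open set $O=\mathbb R^n\setminus(\mathcal K\cup-\mathcal K)$ is connected. To see this, take $g\in\operatorname{int}\mathcal K^\circ$ and $k\in\operatorname{int}\mathcal K$. The set $g^\perp\setminus\{0\}$ lies in $O$ and is connected because $n\ge3$. If $h\in O$ and $\langle g,h\rangle>0$, the path $h-tk$, $t\ge0$, stays in $O$ until it reaches this set. The case $\langle g,h\rangle<0$ is symmetric.

The closure of $O$ contains all supporting hyperplanes, so $Q$ takes both signs on $O$. Each of the following algebraic sets has dimension at most $n-2$:

- the set $\{Q=0\}\cap a_j^\perp$, because $a_j^\perp$ contains an extreme ray;
- the null space of $H+H^T$, because $Q$ is indefinite;
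- the union of the lines $\mathbb Rh$ such that $Q^*$ vanishes on $h^\perp$, because a nonzero quadratic form vanishes on at most two hyperplanes.

Removing these sets from $O$ leaves a connected dense subset of $O$, on which $Q$ must vanish somewhere. We obtain $h\in O$ such that

$$Q(h)=0,\qquad\nabla Q(h)\ne0,\qquad\langle a_j,h\rangle\ne0\ \ \forall j,\qquad Q^*\not\equiv0\text{ on }h^\perp.$$

The set $J=\{j\mid\langle a_j,h\rangle<0\}$ is nonempty, since $h\notin\mathcal K$.

*Step 2: the data.* Since $h\in O$, the function $\langle h,\cdot\rangle$ takes both signs on $\mathcal K^\circ$, so $h^\perp$ meets $\operatorname{int}\mathcal K^\circ$. Choose $b$ in this intersection with $Q^*(b)\ne0$, and scale it up until $b+H^Th\in\operatorname{int}\mathcal K^\circ$. The nonzero vectors $b$ and $H^Th$ are orthogonal to $h$. They are independent, because $Q^*(H^Th)=0$.

Since $\nabla Q(h)\neq0$, there are vectors $\eta$ arbitrarily close to $h$ with $Q(\eta)<0$. For such an $\eta$, let $b_1$ be the projection of $b$ onto $\eta^\perp$, let $b_2=b_1+H^T\eta$, and let $\bar x$ be the projection of $h$ onto $\{b_1,b_2\}^\perp$. As $\eta\to h$, we have $b_1\to b$, $b_2\to b+H^Th$, and $\bar x\to h$. We can therefore fix $\eta$ so that

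$$b_1,b_2\in\operatorname{int}\mathcal K^\circ,\qquad Q^*(b_1)\ne0,\qquad\langle b_1,\eta\rangle=0,\qquad\langle b_2,\eta\rangle=Q(\eta)<0,\tag{14}$$

and so that $\langle a_j,\eta\rangle$ and $\langle a_j,\bar x\rangle$ have the sign of $\langle a_j,h\rangle$ for every $j$.

Let $A_\varepsilon$ have the rows

$$b_1,\qquad b_2,\qquad a_j\ \ (j\notin J),\qquad\varepsilon a_j\ \ (j\in J),$$

and put $c=b_1-H\bar x$. For $\varepsilon>0$ this matrix describes $\mathcal K$, and all its rows are positive on $\operatorname{int}\mathcal K$. For $\varepsilon=0$ the point $\bar x$ solves $\mathrm P(H,c)$, since $A_0\bar x\ge0$, $H\bar x+c=b_1$, and $\langle b_1,\bar x\rangle=0$.

Take $\delta>0$ so small that no $\langle a_j,\cdot\rangle$ vanishes on the ball $\|x-\bar x\|\le\delta$. This ball misses $\mathcal K$.

*Step 3: proof of (13) for small $\delta$.* If (13) fails, there are $\varepsilon_k\downarrow0$ and $x_k\to\bar x+\xi$, with $\|\xi\|=\delta$, and multipliers $\lambda^k\ge0$ such that

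$$\min(A_{\varepsilon_k}x_k,\lambda^k)\to0,\qquad Hx_k+c-A_{\varepsilon_k}^T\lambda^k\to0.$$

By the first relation, the multipliers of the rows $a_j$, $j\notin J$, tend to zero. Take the inner product of the second relation with $\eta$. We have $\langle b_1,\eta\rangle=0$, while $\langle b_2,\eta\rangle<0$ and $\langle a_j,\eta\rangle<0$ for $j\in J$. So the nonnegative coefficients of $b_2$ and of the $a_j$ in $A_{\varepsilon_k}^T\lambda^k$ are bounded. The coefficient of $b_1$ is then bounded too. Along a subsequence we obtain $\beta_1,\beta_2,\tau_j\ge0$ with

$$b_1+H\xi=\beta_1b_1+\beta_2b_2+\sum_{j\in J}\tau_ja_j,\qquad\min(\langle b_i,\xi\rangle,\beta_i)=0,\quad i=1,2.\tag{15}$$

The inner product of the first equation with $\eta$ is

$$\langle b_2-b_1,\xi\rangle=\beta_2\langle b_2,\eta\rangle+\sum_{j\in J}\tau_j\langle a_j,\eta\rangle.\tag{16}$$

By (16), $\beta_2$ and the $\tau_j$ are at most a fixed multiple of $\delta$. By (15), $|\beta_1-1|\le C\delta$, where $C$ depends only on the data of Step 2.

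Choose $\delta<1/C$. Then $\beta_1>0$, so $\langle b_1,\xi\rangle=0$ and the left side of (16) is nonnegative. Hence $\beta_2=0$ and all $\tau_j=0$. Now $H\xi=(\beta_1-1)b_1$, and

$$0=\langle b_1,\xi\rangle=(\beta_1-1)Q^*(b_1).$$

By (14), $\beta_1=1$ and $\xi=0$, which contradicts $\|\xi\|=\delta$. Thus (13) holds, and Lemma 8 applies. ∎

Call a set $\mathcal H$ of matrices *admissible* for a reformulation if no problem $\mathrm P(H,c)$ with $H\in\mathcal H$ has a spurious local minimizer. Any theorem asserting that stationary points with $G'[F']^{-1}\in\mathcal H$ are solutions makes $\mathcal H$ admissible. For a scheme, we require admissibility for every $\Psi_A$ such that $A$ has nonzero rows and $\mathcal K_A=\mathcal K$.

**COROLLARY 10.** *Let $\mathcal K\subset\mathbb R^n$ be a pointed polyhedral cone.*

(a) *The largest open set admissible for some reformulation is $\mathcal H_2$. It is admissible for $\Gamma$ under (4).*

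(b) *If $\mathcal K$ is proper and $n\ge3$, the largest open set admissible for some parameter-free scheme is $\mathcal H_1$. It is admissible for (2).*

*Proof.* Admissibility follows from Theorems 5 and 6.

Let $\mathcal H$ be open and admissible for a reformulation. Suppose that some $H\in\mathcal H$ has a nonpositive minor. A small perturbation makes that minor negative and all the others nonzero. Since the minor on $\{0\}$ is $1$, this contradicts Theorem 7. Hence $\mathcal H\subset\mathcal H_2$.

In case (b), let $H\in\mathcal H$. For small $t>0$, we have $H-tI\in\mathcal H\subset\mathcal H_2$. By Theorem 9, $H-tI$ is positive semidefinite on every supporting hyperplane, so $H$ is positive definite there. Also $\det H>0$, because $H\in\mathcal H_2$. ∎

## 4. Examples.

The first example shows that the obstruction persists without redundant or short rows, and it measures the weight needed to overcome it. The second compares (2) and (3) on a cone used in [1].

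### 4.1. Thin cones with well-scaled constraints.

Let $a=(-1,1,1)$, and let $A_\varepsilon\in\mathbb R^{5\times4}$ have the rows $e_1,e_2,e_3,(\varepsilon a,1),(\varepsilon a,-1)$, where the $e_i$ are coordinate vectors. For $\varepsilon>0$,

$$\mathcal K_{A_\varepsilon}=\{x\mid x_1,x_2,x_3\ge0,\ |x_4|\le\varepsilon(x_2+x_3-x_1)\}$$

is proper and has five facets. For small $\varepsilon$, the row norms and the singular values of $A_\varepsilon$ lie in $[1,\sqrt2]$. Put

$$M=\begin{pmatrix}-1&2&-2\\-2&2&0\\2&0&2\end{pmatrix},\qquad H=\begin{pmatrix}M&0\\0&1\end{pmatrix},\qquad c=(1,2,-1,0),\qquad\bar x=e_1.$$

**THEOREM 11.** *There are $\varepsilon_0,c_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the matrix $H$ is coherently oriented on $\mathcal K_{A_\varepsilon}$, the constant $\chi=\chi(A_\varepsilon)$ has order $1/\varepsilon$, and the following hold.*

(a) *Every parameter-free scheme has a spurious local minimizer for $\mathrm P(H,c)$ once $\varepsilon$ is small enough.*

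(b) *Suppose that a reformulation for $\mathcal K_{A_\varepsilon}$ has no spurious local minimizer for $\mathrm P(H,c)$. If $\alpha>0$ and*

$$\alpha\operatorname{res}_{A_\varepsilon}^2\le\psi\le\beta\operatorname{res}_{A_\varepsilon}^2$$

*at the points $(x,Hx+c)$ with $\|x-\bar x\|\le1/4$, then $\beta/\alpha\ge c_0\chi^2$.*

(c) *If $\omega<c_0\chi^2$, then $\Gamma$ takes negative values.*

*Proof.* The cone $\mathcal S=\{h\in\mathbb R^3_+\mid\langle a,h\rangle\ge0\}$ has the extreme rays $e_2,e_3,e_1+e_2,e_1+e_3$. On these, $\langle h,Mh\rangle$ equals $2,2,1,1$. The minors of $M$ on the three coordinate planes are $4,2,2$. On $a^\perp$, in the basis $e_1+e_2,\ e_1+e_3$, the determinant is $16$. Finally, $\det M=12$. So $M$ is coherently oriented on $\mathcal S$.

The span of a face of $\mathcal K_{A_\varepsilon}$ has one of the forms

$$L\times\mathbb R,\qquad L\times\{0\},\qquad\{(h,\pm\varepsilon\langle a,h\rangle)\mid h\in L\},$$

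where $L$ spans a face of $\mathcal S$. Hence $H$ is coherently oriented for small $\varepsilon$. The unique solution of $\mathrm P(H,c)$ is $e_3/2$.

The $4\times4$ submatrices of $A_\varepsilon$ have bounded entries and determinants $\pm1$ or $\pm2\varepsilon$, so $\chi=O(1/\varepsilon)$. The sum of the last two rows shows that $\chi\ge1/(\sqrt6\,\varepsilon)$.

We verify the hypotheses of Lemma 8 with $\delta=1/4$. Since $H\bar x+c=e_3$, the point $\bar x$ solves the problem for $A_0$. On the ball, $x_2+x_3-x_1<0$, so the ball misses $\mathcal K_{A_\varepsilon}$.

Suppose that the residual tends to zero along $\varepsilon_k\downarrow0$ and $x_k\to\bar x+\xi$, with $\|\xi\|\le1/4$ and multipliers $\lambda^k\ge0$. The last two rows give $\xi_4=0$, and the first row gives $\lambda_1^k\to0$. The first three components of $Hx_k+c-A_{\varepsilon_k}^T\lambda^k\to0$ then give

$$\begin{aligned}\varepsilon_k(\lambda_4^k+\lambda_5^k)&\to\tau\equiv\xi_1-2\xi_2+2\xi_3\ge0,\\\lambda_2^k&\to-2\xi_1+2\xi_2-\tau,\\\lambda_3^k&\to1+\xi_1+2\xi_2>0.\end{aligned}$$

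The last limit forces $\xi_3=0$. The limit of $\lambda_2^k$ is then $-3\tau-2\xi_2$, and it must be nonnegative. Since $\xi_2\ge0$, we get $\tau=\xi_2=0$, and so $\xi=0$. This proves (13), and (a) follows.

For (b), by (13) the residual on the sphere is at least some $m_0>0$ for all small $\varepsilon$. At $\bar x$ it is at most $\sqrt2\,\varepsilon$, as the multiplier $(0,0,1,0,0)$ shows. Since (12) must fail, $2\beta\varepsilon^2\ge\alpha m_0^2$.

For (c), take $u=p=e_2$, $v=0$, $\lambda=0$, $t=0$, $z=(0,1,0,0,0)$, and $\nu=(0,0,0,1,1)/(6\varepsilon)$. Then $\Gamma=2\omega\varepsilon^2-1/3$. ∎

### 4.2. A three-dimensional cone with four facets.

Let $A$ have the rows

$$a_1=(1,1,1),\quad a_2=(1,-1,1),\quad a_3=(-1,-1,1),\quad a_4=(-1,1,1).$$

This is the cone of [1, section 4.4] with four facets and unit radius. Let

$$H=\begin{pmatrix}-3&4&0\\-4&-3&0\\0&0&4\end{pmatrix},\qquad c=(-10,103,-107).$$

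In the bases given by the extreme rays $(\pm1,0,1)$ and $(0,\pm1,1)$, the determinants on all rays and facets equal $1$. Also $\det H=100$, so $H$ is coherently oriented. Here $\chi=1$. By Theorem 5, with $\omega=3$ every stationary point of (3) is a solution, for every constant term.

In contrast, (2) has spurious local minimizers. Consider

$$\bar x=(13,12,24),\qquad\bar z=(0,25,0,23),\qquad\bar\lambda=(1,0,0,0).$$

Since $\langle a_3,\bar x\rangle=-1$, no point near $\bar x$ is a solution. At this point, the convex quadratic $f_0=\|Ax-z\|^2+\|Hx+c-A^T\lambda\|^2$ has

$$\nabla_xf_0=0,\qquad\nabla_zf_0=(-98,0,2,0),\qquad\nabla_\lambda f_0=(0,56,48,-8).$$

Nearby points with $z,\lambda\ge0$ and $\langle z,\lambda\rangle=0$ have $z_1=\lambda_2=\lambda_4=0$. At such a point the increase of $f_0$ is $2z_3+48\lambda_3$ plus a sum of squares. If the increase is zero, then $\xi=x-\bar x$ is orthogonal to $a_1$ and $a_3$, and $H\xi$ is a multiple of $a_1$. Since $H(1,-1,0)^T=(-7,-1,0)^T$, this forces $\xi=0$, and then $z=\bar z$ and $\lambda=\bar\lambda$.

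So $(\bar x,\bar z,\bar\lambda)$ is a strict local minimizer of $f_0$ under complementarity. The minimizers of $f_0+\rho\langle z,\lambda\rangle^2$ over a small closed neighborhood in the box therefore converge to it as $\rho\to\infty$. For large $\rho$ they are spurious local minimizers. Multiplying $c$ and all variables by $\tau>0$ has the same effect as replacing $\rho$ by $\rho\tau^2$. Hence, for every fixed $\rho>0$, function (2) has a spurious local minimizer for $\mathrm P(H,\tau c)$ when $\tau$ is large.

## 5. Conclusions.

For proper polyhedral cones in dimension at least three, the positive definiteness hypothesis of [1] is almost forced by the absence of a penalty parameter, if the result is to hold for every description of the cone. Among open conditions it can be weakened to $\mathcal H_1$ and no further. A weight of order $\chi^2$ allows a projection-free quartic of linear size to reach coherent orientation, which is the corresponding limit for all reformulations.

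Our sharpness statements concern open sets of Jacobians. They do not settle which matrices with vanishing minors can be added, and in particular whether the $P_0$ result of [7] has an analogue on every pointed polyhedral cone. We have not tested (3) numerically. Since an a priori bound for $\chi$ may be pessimistic, a rule for increasing $\omega$ during the minimization would be useful. The proof of Lemma 3 supplies a test for it: a stationary point with $Rp\ne z$ certifies that $\omega\le2\chi^2$.

## REFERENCES

[1] R. Andreani, A. Friedlander, and S. A. Santos, *On the resolution of the generalized nonlinear complementarity problem*, SIAM J. Optim., 12 (2001), pp. 303–321.

[2] R. W. Cottle, J.-S. Pang, and V. Venkateswaran, *Sufficient matrices and the linear complementarity problem*, Linear Algebra Appl., 114/115 (1989), pp. 231–249.

[3] G. Di Pillo and L. Grippo, *A new class of augmented Lagrangians in nonlinear programming*, SIAM J. Control Optim., 17 (1979), pp. 618–628.

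[4] F. Facchinei, A. Fischer, and C. Kanzow, *Regularity properties of a semismooth reformulation of variational inequalities*, SIAM J. Optim., 8 (1998), pp. 850–869.

[5] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[6] A. D. Ioffe, *On variational inequalities over polyhedral sets*, Math. Program., 168 (2018), pp. 261–278.

[7] C. Kanzow and M. Fukushima, *Equivalence of the generalized complementarity problem to differentiable unconstrained minimization*, J. Optim. Theory Appl., 90 (1996), pp. 581–603.

[8] G. Li and K. F. Ng, *Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems*, SIAM J. Optim., 20 (2009), pp. 667–690.

[9] M. H. Li, K. W. Meng, and X. Q. Yang, *Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems*, J. Global Optim. (2025), doi:10.1007/s10898-025-01558-6.

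[10] J. F. Peña, J. C. Vera, and L. F. Zuluaga, *Equivalence and invariance of the chi and Hoffman constants of a matrix*, preprint, arXiv:1905.06366.

[11] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[12] P. Tseng, *Growth behavior of a class of merit functions for the nonlinear complementarity problem*, J. Optim. Theory Appl., 89 (1996), pp. 17–37.

[13] P. Tseng, N. Yamashita, and M. Fukushima, *Equivalence of complementarity problems to differentiable minimization: A unified approach*, SIAM J. Optim., 6 (1996), pp. 446–460.

[14] Y. J. Wang, X. Z. Zhang, and L. Qi, *Unconstrained optimization reformulation of the generalized nonlinear complementarity problem and related method*, Optimization, 54 (2005), pp. 563–577.
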